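# Learning Identified Distributions with Missing Data: Arbitrarily Slow Minimax Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Recovering a distribution from records that are missing not at random is a basic problem in learning from incomplete data. Missing-data graphs encode assumptions under which this distribution, the target law, is identified. Existing identification algorithms return explicit formulas, and on finite state spaces these give root-$n$ estimators. It has remained unknown whether every identified graph admits such a formula, or such an estimator. In this work, we answer both questions in the negative. For every $k\ge1$, we construct an identified graph with $9k+4$ four-valued variables whose minimax rate is exactly $n^{-1/2^{k+1}}$, even when all propensities lie in $[1/4,3/4]$. Estimating a single probability to a fixed accuracy can therefore require a sample size that is doubly exponential in the number of variables. It also follows that no algorithm based on marginalization, conditioning, weighting and odds ratios can be complete. Finally, on finite state spaces with probabilities bounded away from zero, every identified graph has a polynomial minimax rate with a rational exponent, and one estimator attains it.

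## 1 Introduction

When the chance that a value is recorded depends on values that may themselves be missing, learning requires assumptions on the missingness mechanism. Mohan, Pearl and Tian (2013) express these assumptions by a directed acyclic graph over the variables and their missingness indicators. The target law is identified if the graph guarantees that it is determined by the distribution of the observed records.

A sequence of algorithms has enlarged the class of graphs known to be identified. Mohan and Pearl (2014), Shpitser et al. (2015) and Bhattacharya et al. (2019) combine conditional independence with inverse weighting. Nabi et al. (2020) show that these methods miss identified graphs. They use odds ratios to characterize identification of the joint law of the variables and the indicators, which is a stronger requirement. Most recently, Guo and Nabi (2026) give a tree-based algorithm for unrestricted target laws, together with recursive weighting estimators.

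Each of these methods ends in an arithmetic formula, so each establishes identification and a parametric rate at once. This leaves two questions. The first is whether a complete algorithm for the target law can be obtained by extending these methods. The second, which to our knowledge has not been answered, is whether identification by a graph guarantees a parametric rate at all.

In this work, we construct graphs $G_k$ that settle both questions. They have no hidden variables and no self-censoring, and they place no restriction on the target law. The target law is identified for every choice of finite state spaces. Nevertheless, with four-valued variables the minimax rate is $n^{-1/4}$ for $G_1$, and the exponent is halved each time $k$ increases by one.

Our identification argument places the error in one propensity in the range of a linear map, and a rescaled copy of that error in the kernel of its adjoint. This forces the error to vanish, but controls only its square. The resulting square-root bound is familiar from inverse problems with source conditions (Engl et al., 1996). Related range conditions are imposed as assumptions by Severini and Tripathi (2012) and Li et al. (2023). Here the graph itself supplies the condition, and the loss can be iterated. Our lower bound uses parity chains of the kind introduced by Shpitser and Pearl (2006) to prove non-identification.

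Slow rates have also been found in other selection problems. Khan and Tamer (2010) study propensities that approach zero, and Rotnitzky et al. (2000) study parametric models with singular information. Our models have uniformly positive propensities and assume only conditional independences. Closest in spirit, Schulman and Srivastava (2016) show that causal identification formulas can have very large condition numbers. Those formulas are still smooth on positive distributions, so the exponent of $n$ is unaffected.

Section 2 introduces the model, and Section 3 reviews what identification formulas imply. Section 4 defines the estimator and the graphs. Section 5 states the results, and Section 6 discusses what remains open. The proofs of the main results are in the supplement.

## 2 Background

### 2.1 Notation

Let $X=(X_1,\dots,X_K)$ take values in a finite product space $\mathcal X$ with $|\mathcal X|\ge2$. The indicator $R_v$ equals one if $X_v$ is recorded and zero otherwise. A *pattern* is an assignment of values to a set of indicators, and $\mathbf 1$ is the pattern of all ones. When two laws $P,P'$ are compared, primes mark the quantities belonging to $P'$. We write $a_n\asymp b_n$ if $a_n/b_n$ is bounded above and below by positive constants.

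### 2.2 Data Generating Process

A missing-data graph $G$ assigns to each $R_v$ a set of parents among the variables and the other indicators, without directed cycles. The *propensity* $\pi_v$ is the conditional probability that $R_v=1$ given these parents. A law in the model has the form

$$P(x,r)=p(x)\prod_{v=1}^K\pi_v^{\,r_v}(1-\pi_v)^{1-r_v},$$

where the *target law* $p$ is unrestricted and the propensities are arbitrary functions of their parents with values in $(0,1)$.

One observation consists of $R$ and the recorded coordinates of $X$. We write $q$ for its distribution and $\mathcal O$ for its finite set of possible values.

For $0<\sigma\le1/4$, let $\mathcal M_\sigma$ be the set of laws in the model with $p(x)\ge\sigma/|\mathcal X|$ for every $x$ and all propensities in $[\sigma,1-\sigma]$. The minimax risk for $n$ observations is

$$\mathfrak R_n=\inf_{\widehat p}\ \sup_{P\in\mathcal M_\sigma}\mathbb E\|\widehat p-p\|_1 .$$

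### 2.3 Identification and Stability

The target law is *identified* if $q=q'$ implies $p=p'$ for any two laws in the model. We will need a quantitative version.

**Definition 1.** Let $0<\alpha\le1$. A quantity $\theta(P)$ is *$\alpha$-stable* if, for some constant $L$,

$$|\theta(P)-\theta(P')|\le L\|q-q'\|_1^\alpha\qquad\text{for all }P,P'\in\mathcal M_\sigma .$$

A finite array is $\alpha$-stable if all its entries are. The constant may depend on $G$, $\mathcal X$ and $\sigma$.

Since $\|q-q'\|_1\le2$, stable quantities are bounded, and stability passes to smaller exponents. Sums, differences and products preserve $\alpha$-stability. So does division by an $\alpha$-stable quantity that is bounded away from zero.

## 3 Preliminary: A Review of Identification by Formulas

The algorithms discussed in Section 1 rest on the identity

$$p(x)=\frac{P(X=x,R=\mathbf 1)}{\prod_v\pi_v(x,\mathbf 1)},\tag{1}$$

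whose numerator is an entry of $q$. They express the denominator in terms of $q$ by marginalizing, conditioning, dividing by propensities already found, and forming odds ratios.

We call such an expression a *regular formula*. More generally, a regular formula is any finite expression in constants and entries of $q$ that uses the four arithmetic operations and whose denominators do not vanish at any strictly positive law in the model.

**Proposition 1.** *If $p$ is given by a regular formula, then $p$ is $1$-stable.*

Indeed, the entries of $q$ are $1$-stable. Each denominator is continuous and nonzero on the compact set $\mathcal M_\sigma$, so it is bounded away from zero. The claim follows by induction over the operations.

## 4 Methodology

### 4.1 Minimum Distance Estimator $\widehat p_{\mathrm{MD}}$

Let $\widehat q_n$ be the empirical distribution of the observations. Choose a law in $\mathcal M_\sigma$ whose observed distribution is closest to $\widehat q_n$ in $\ell_1$, and let $\widehat p_{\mathrm{MD}}$ be its target law. This classical estimator needs no identification formula, and it does not require the fitted propensities to be consistent.

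### 4.2 The Graphs $G_k$

The graph $G_k$ has $k+1$ distinguished variables $Y_0,\dots,Y_k$, called *payloads*. Its indicators are divided into controls and gates. Every indicator has its own variable.

**Controls.** The first control is $A$, whose only parent is $Y_0$. It is followed by levels $i=1,\dots,k$, each with five controls. A control at level $i$ has as parents $A$, all controls of earlier levels, and those listed below.

| Control | Payload parents | Parents within level $i$ |
|---|---|---|
| $B_i$ | $Y_{i-1},Y_i$ | none |
| $C_i$ | $Y_i$ | $B_i$ |
| $D_i$ | $Y_{i-1}$ | $C_i$ |
| $E_i$ | $Y_{i-1},Y_i$ | $B_i,C_i$ |
| $F_i$ | $Y_i$ | $E_i$ |

We write $R_{\mathrm{ctl}}$ for the vector of all controls and $X_{\mathrm{ctl}}$ for their variables.

**Gates.** Gate $j\in\{0,\dots,k\}$ is a directed path of indicators. Its first indicator is the *head*, and the others are *relays*. The last relay is the indicator $R_{Y_j}$ of the payload $Y_j$.

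The parents of the head are $X_{\mathrm{ctl}}$, $R_{\mathrm{ctl}}$, all payloads, and $R_{Y_0},\dots,R_{Y_{j-1}}$. Each relay has a set of controls called its *clause*. Its parents are the preceding indicator on the path and the *variables* of the controls in its clause. With the convention $C_0=A$, the clauses are as follows.

| Gate | Clauses, in order along the path |
|---|---|
| $0$ | $\{A\},\ \{C_1\},\ \{D_1\}$ |
| $1\le j<k$ | $\{C_{j-1}\},\ \{F_j,C_{j+1}\},\ \{F_j,D_{j+1}\}$ |
| $k$ | $\{C_{k-1}\},\ \{F_k\}$ |

There are $5k+1$ controls and $4k+3$ gate indicators, so $K=9k+4$.

A gate is *blocked* at a control pattern if each of its clauses contains a control equal to zero. We will show that a blocked gate can hide small changes in the law of its payload. If instead some clause is fully recorded, weighting at that relay allows the payload to be read.

## 5 Theory

We work under the following conditions.

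**Condition 1.** The $n$ observations are independent draws from the observed distribution of some $P\in\mathcal M_\sigma$.

**Condition 2.** The target law is identified.

### 5.1 Stability Bounds for $G_k$

The next two lemmas determine the stability exponent of $G_k$.

**Lemma 1 (Upper Bound).** *For $G_k$ with any finite state spaces, Condition 2 holds and $p$ is $2^{-k}$-stable.*

**Lemma 2 (Lower Bound).** *Let every variable of $G_k$ take values in $\{-1,1\}^2$, and let $S_0$ be the first bit of $Y_0$. There is a universal $c_0>0$ such that, for every $k\ge1$ and $0<\zeta\le1$, there exist $P,P'\in\mathcal M_{1/4}$ with*

$$P(S_0=1)-P'(S_0=1)=c_0\zeta,\qquad \max_{o\in\mathcal O}\left|\frac{q(o)}{q'(o)}-1\right|\le\zeta^{2^k}.$$

Each level turns a discrepancy in one payload into a discrepancy of roughly the squared size in the next. Only the last discrepancy reaches the observed data.

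### 5.2 Minimax Rate for a General Graph

The following theorem combines the modulus-of-continuity method of Donoho and Liu (1991) with standard real algebraic geometry.

**Theorem 1 (Polynomial Rate).** *Fix any graph, finite state spaces and $0<\sigma\le1/4$, and assume Conditions 1–2. There is a largest $\alpha\in(0,1]$ for which $p$ is $\alpha$-stable, and it is rational. Moreover, $\mathfrak R_n\asymp n^{-\alpha/2}$, and $\widehat p_{\mathrm{MD}}$ attains this rate.*

By Proposition 1, we have $\alpha=1$ whenever one of the existing algorithms succeeds.

### 5.3 Non-asymptotic Error Bounds for $G_k$

**Theorem 2 (Arbitrarily Slow Rates).** *Let the variables of $G_k$ be four-valued, let $0<\sigma\le1/4$, and assume Condition 1. Then the target law is identified and, for all $n\ge1$,*

$$c_1\,n^{-1/2^{k+1}}\ \le\ \mathfrak R_n\ \le\ \sup_{P\in\mathcal M_\sigma}\mathbb E\|\widehat p_{\mathrm{MD}}-p\|_1\ \le\ L_{k,\sigma}\,n^{-1/2^{k+1}}.$$

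*The constant $c_1>0$ is universal. The lower bound holds already for the expected absolute error in estimating $P(S_0=1)$.*

Because $c_1$ does not depend on $k$, the theorem also applies at a fixed accuracy.

**Corollary 1.** *For $G_k$, every estimator of $P(S_0=1)$ based on $n\le2^{2^{k+1}}$ observations has worst-case expected error at least $c_1/2$ over $\mathcal M_{1/4}$.*

This is not caused by a shortage of complete records. A complete record has probability at least $4^{-K}$, and the whole observed distribution can be estimated with expected $\ell_1$ error at most $\sqrt{5^K/n}$.

**Corollary 2.** *With four-valued variables, the target law of the 13-variable graph $G_1$ is identified but is not given by any regular formula. Hence no algorithm that returns regular formulas is complete for target law identification.*

In particular, the algorithm of Guo and Nabi (2026) cannot identify this target law. Neither can any extension of it by further weighting or odds-ratio rules.

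## 6 Conclusion

We have shown that identification in a missing-data graph guarantees a polynomial learning rate under uniform positivity on finite state spaces, but no particular exponent. The exponent can be exponentially small in the number of variables. A complete identification theory must therefore go beyond regular formulas, and a proof of identification does not by itself justify root-$n$ inference.

Our lower bounds are minimax statements, and we do not claim that the slow rate occurs at every law. We also do not characterize the identified graphs. It remains open which rational exponents occur, which graphs have a parametric rate, and how small a graph with a slower rate can be.

# Supplementary Materials

Part A records two standard facts. Part B proves three technical lemmas. Part C proves the results of Section 5.

## A Preliminaries

**Two-point bound** (Tsybakov, 2009, Chapter 2). Let $\theta(P)$ take values in a normed space. Suppose $\sum_o(q(o)-q'(o))^2/q'(o)\le1/(2n)$. Then the two sample distributions have total variation distance at most $1/2$, and every estimator has expected error at least $\|\theta(P)-\theta(P')\|/4$ under one of them.

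**Semialgebraic functions** (Basu et al., 2006, Chapters 2–3). A function defined by polynomial inequalities and real quantifiers is semialgebraic. If a semialgebraic function $\omega$ is positive on some interval $(0,\delta_0)$, then $\omega(\delta)=a\delta^\alpha(1+o(1))$ as $\delta\downarrow0$, for some $a>0$ and some rational $\alpha$.

## B Technical Lemmas

**Lemma 3 (Reading a Payload).** *In $G_k$, the following hold.*

*(a) All relay propensities are $1$-stable. So are the head propensities when all their indicator parents equal one.*

*(b) Let $J\subseteq\{0,\dots,k\}$, and choose one clause in each gate $j\in J$. Each $P\in\mathcal M_\sigma$ determines a function $t:\mathcal X\to[\sigma^{|J|},1]$ such that*

$$\mathbb E\big[t(X)\,\mathbb 1\{Y_J=y_J,\ R_{\mathrm{ctl}}=r\}\big]\tag{2}$$

*is $1$-stable for every $y_J$ and every pattern $r$ in which all members of the chosen clauses equal one. The function $t$ does not depend on $r$. If each chosen clause is last in its gate, then $t\equiv1$.*

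*Proof.* No control is a descendant of a relay. A relay's propensity is therefore unchanged by also conditioning on the controls in its clause being one. This expresses it as a conditional probability under $q$, so it is $1$-stable.

For (b), let $v_j$ be the chosen relay in gate $j$, and put

$$w_j=\frac{R_{v_j}R_{Y_j}}{\pi_{v_j}},\qquad w=\prod_{j\in J}w_j .$$

Given $X$ and all indicators preceding $v_j$, the mean of $w_j$ is

$$t_j(X)=P(R_{Y_j}=1\mid R_{v_j}=1,X)\in[\sigma,1].$$

This mean depends only on $X$, because each relay has its predecessor as its only indicator parent. It equals one if $v_j$ is last. Summing out the gates in reverse order gives $\mathbb E[w\mid X,R_{\mathrm{ctl}}]=t(X)$, where $t=\prod_{j\in J}t_j$.

Thus (2) equals $\mathbb E[w\,\mathbb 1\{Y_J=y_J,R_{\mathrm{ctl}}=r\}]$. Whenever this integrand is nonzero, $Y_J$ and the variables of the chosen clauses are recorded. The expectation is therefore a sum of entries of $q$ divided by relay propensities, and it is $1$-stable.

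For the heads, take all gates with their last clauses. Let $I$ be the indicator of $\{X_{\mathrm{ctl}}=x,\ (Y_0,\dots,Y_k)=y,\ R_{\mathrm{ctl}}=\mathbf 1\}$. The weight $w$ forces all payload indicators to equal one. The same reverse summation gives, for a head $h$,

$$\mathbb E[wIR_h]=\pi_h(x,y,\mathbf 1)\,\mathbb E[wI].$$

Both expectations are $1$-stable, and $\mathbb E[wI]=\mathbb E[I]$ is bounded away from zero. ∎

We refer to (b) as *reading* the payloads through the chosen clauses. Since $t$ does not depend on $r$, we may sum (2) over any controls outside those clauses.

For the next two lemmas, every variable takes values in $\{-1,1\}^2$, and $O(\cdot)$ hides only universal constants.

**Lemma 4 (Hiding a Payload).** *Suppose the target laws and control propensities of $P$ and $P'$ are given, and all bits outside the payloads are fair and independent of each other and of the payloads. Let $f_r(y)$ and $f'_r(y)$ be the densities of $((Y_0,\dots,Y_k),R_{\mathrm{ctl}})$ with respect to the uniform distribution. Assume that both lie in $[1/2,2]$, and that changing $y_j$ changes $f_r-f'_r$ by at most $s_j$, where $\sum_js_j\le1/64$.*

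*Let $\bar d_r$ be the uniform average of $f_r-f'_r$ over the payloads whose gates are blocked at $r$. Then the gate propensities can be chosen in $[1/4,3/4]$ so that*

$$\max_o|q(o)/q'(o)-1|\le2\max_{r,y}|\bar d_r(y)|.$$

*Proof.* **Step 1. DECOMPOSITION.** Fix $r$, and let $H$ be its set of blocked gates. Let $\Pi_j$ denote uniform averaging over $y_j$. For $j\in H$, define

$$d_j=\Big(\prod_{l\in H,\,l<j}\Pi_l\Big)(\mathrm{Id}-\Pi_j)(f_r-f'_r).$$

Then $f_r-f'_r=\bar d_r+\sum_{j\in H}d_j$. Also $\Pi_jd_j=0$ and $|d_j|\le s_j$.

Put $\xi_j=2R_{Y_j}-1$ and

$$a_j=\frac{-d_j}{f_r-\sum_{l\in H,\,l<j}\xi_ld_l}.$$

The denominator exceeds $1/4$, so $|a_j|\le1/16$. The following product telescopes:

$$f_r\prod_{j\in H}(1+a_j\xi_j)=f_r-\sum_{j\in H}\xi_jd_j=f'_r+\bar d_r+\sum_{j\in H}(1-\xi_j)d_j.\tag{3}$$

**Step 2. GATE PROPENSITIES.** Each control occurs in at most two clauses. Assign a different bit of its variable to each occurrence. The *key* of a relay is the product of the bits assigned to its clause.

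Consider gate $j$. Let $\chi_1,\dots,\chi_m$ be its keys, where $m\le3$. Code its indicators by signs $g_0,\dots,g_m$, so that $g_0$ is the head and $g_m=\xi_j$. Under both laws, give relay $l$ the conditional distribution

$$\tfrac12\big(1+\tfrac12\chi_lg_{l-1}g_l\big).$$

The head is a fair coin, except under $P$ when $j\in H$. In that case its conditional distribution is

$$\tfrac12\big(1+2^ma_j\chi_1\cdots\chi_m\,g_0\big).$$

These choices use only permitted parents, and their values lie in $[1/4,3/4]$.

**Step 3. OBSERVED DISTRIBUTIONS.** Each key of a blocked gate contains an unrecorded bit that belongs to no other key. Averaging over these bits amounts to averaging over independent fair keys. The factor that the gate contributes under $P$ then becomes

$$2^{-m-1}\Big(1+a_jg_0\prod_{l=1}^mg_{l-1}g_l\Big)=2^{-m-1}(1+a_j\xi_j).$$

Under $P'$ it becomes $2^{-m-1}$. The factors of the other gates agree under the two laws and do not involve the payloads.

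Consequently, up to a common positive factor, $q(o)$ is the sum of (3) over the unrecorded payloads, and $q'(o)$ is the same sum of $f'_r$. Each term $(1-\xi_j)d_j$ contributes zero, since either $\xi_j=1$ or $y_j$ is summed out. The bound follows from $f'_r\ge1/2$. ∎

**Lemma 5 (One Level Squares the Discrepancy).** *There are universal constants $\epsilon_*,L_0>0$ with the following property. Let $0<\epsilon\le\epsilon_*$ and $\eta\le\epsilon^3$. Let $\nu,\nu'$ be positive measures of equal mass for $Y=Y_{i-1}$, with $|\nu/\nu'-1|\le\eta$. Let $V=Y_i$ be uniform and independent of $Y$.*

*There are two choices of propensities for $z=(B,C,D,E,F)$, all equal to $1/2+O(\epsilon)$ and respecting the table in Section 4.2, for which the resulting measures $Q(y,v,z)$ and $Q'(y,v,z)$ satisfy:*

*(a) $Q=Q'$ if $(C,D)\ne(0,0)$ and $F=1$;*

*(b) $\sum_vQ=\sum_vQ'$ if $(C,D)\ne(0,0)$;*

*(c) $\sum_{y,v}Q=\sum_{y,v}Q'$ for every $z$;*

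*(d) $\big|\sum_yQ\big/\sum_yQ'-1\big|\le L_0\eta^2/\epsilon^2$ if $C=D=0$ and $F=1$.*

*Proof.* **Step 1. CONSTRUCTION.** Write $V=(S,T)$, $b=2B-1$ and $e=2E-1$. Define

$$\lambda=\frac{\nu'}{\nu},\qquad\rho=\frac{\lambda-1}{\epsilon^2},\qquad\theta_1=\frac{1+\epsilon^2Sb}{\lambda},\qquad\theta_0=\frac{1-\epsilon^2Sb}{2-\lambda},$$

and let $\kappa=\frac12\{1+(\theta_C-1)Te/\epsilon\}$. Choose the mechanisms as follows.

| Quantity | For $Q'$ | For $Q$ |
|---|---|---|
| distribution of $B$ | $\frac12(1+\rho Sb)$ | $\frac12(1+\rho Sb)$ |
| $\pi_C$ | $\frac12$ | $\frac12(1+\epsilon^2Sb)$ |
| $\pi_D$ when $C=1$ | $\frac12$ | $\frac12$ |
| $\pi_D$ when $C=0$ | $\frac12$ | $\lambda/\{2(2-\lambda)\}$ |
| distribution of $E$ | $\kappa$ | $\kappa(1+\epsilon Te)/\theta_C$ |
| $\pi_F$ | $\frac12$ | $1/\{2(1+\epsilon Te)\}$ |

The second distribution of $E$ is normalized, because $\sum_e\kappa(1+\epsilon Te)=\theta_C$. We have $\lambda=1+O(\eta)$, $\rho=O(\epsilon)$ and $\theta_C=1+O(\epsilon^2)$, so all entries are $1/2+O(\epsilon)$.

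**Step 2. THE TWO MEASURES.** Put

$$\Gamma=2\kappa(1+\rho Sb),\qquad \Delta(y)=4\,\frac{\nu(y)-\nu'(y)}{\nu'(y)}.$$

Then $\sum_y\nu'\Delta=0$. Under $Q$ with $C=0$, the odds $(1-\pi_D)/\pi_D$ equal $4/\lambda-3=1+\Delta$.

Before the factors for $E$ and $F$ are included, the ratio $Q/Q'$ is therefore $\theta_C$ when $(C,D)\ne(0,0)$, and $\theta_0(1+\Delta)$ otherwise. Including those factors gives

$$Q'=2^{-7}\nu'\Gamma,\qquad Q=Q'\big(1+2\epsilon Te\,\mathbb 1\{F=0\}\big)\big(1+\Delta\,\mathbb 1\{C=D=0\}\big).\tag{4}$$

This proves (a).

**Step 3. MARGINALS.** Since $\rho\epsilon^2=\lambda-1$, the average of $(1+\rho Sb)\theta_C$ over $S$ equals one for both values of $C$. Hence

$$\operatorname{avg}_v\Gamma=1,\qquad\operatorname{avg}_v(\Gamma Te)=\epsilon^{-1}\operatorname{avg}_S\{(1+\rho Sb)(\theta_C-1)\}=0.$$

Together with (4), these identities give (b). Using also $\sum_y\nu'\Delta=0$, they give (c).

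The quantity in (d) is $|\sum_y\nu'\Gamma\Delta|/\sum_y\nu'\Gamma$. The function $\Gamma$ depends on $y$ only through $\lambda$, so it varies with $y$ by $O(\eta/\epsilon^2)$. In the numerator we may subtract its value at any fixed $y$, because $\sum_y\nu'\Delta=0$. Since $\Delta=O(\eta)$ and $\Gamma\ge1/2$ for small $\epsilon_*$, (d) follows. ∎

## C Proofs of the Main Results

### C.1 Proof of Lemma 1

By (1), it suffices to show that every propensity is $2^{-k}$-stable when its indicator parents equal one. Lemma 3(a) covers the gates. All denominators below are bounded away from zero on $\mathcal M_\sigma$, and constants may depend on $k$, $\mathcal X$ and $\sigma$.

**Step 1. CONTROLS OTHER THAN $A$.** Fix a level $i$, and set $A$ and all controls of earlier levels to one. Read $Y_{i-1}$ and $Y_i$ through their first clauses, which contain only these controls, and sum over the later levels.

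The resulting $1$-stable array is a positive function of $(Y_{i-1},Y_i)$ times the conditional distribution of the five controls at level $i$. Normalizing and conditioning recover their propensities in this context, so these are $1$-stable. It remains to treat $\pi_A$.

**Step 2. THE INDUCTION CLAIM.** Let $r$ be a pattern of $A$ and the levels before $i$, with $F_{i-1}=1$ if $i>1$. We claim that the propensity of $D_i$ in context $r$ is $2^{i-k-1}$-stable, for both values of $C_i$.

We argue downward from $i=k$. Write $Y=Y_{i-1}$ and $V=Y_i$, and drop the subscript $i$ from the controls. We also use $r$ for the event that this pattern occurs.

**Step 3. FOUR STABLE ARRAYS.** On $\{r,C=1\}$, read $Y$ through its second clause and sum over the unfixed controls other than $D$. The result is a positive function of $y$ times the conditional distribution of $D$. Thus the propensity of $D$ at $C=1$ is $1$-stable.

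Reading $Y$ through its last clause shows that $P(Y=y,r,C=c,D=1)$ is $1$-stable for both $c$. Dividing by the propensity just found when $c=1$, we obtain the $1$-stable arrays

$$M(y)=P(Y=y,r,C=1),\qquad N(y)=P(Y=y,r,C=0,D=1).$$

Let $U=(V,B,E)$ and $\beta=2^{i-k}$. We show that

$$\mu(y,u)=P(Y=y,U=u,r,C=0,D=1,F=1),$$
$$\psi(u)=P(U=u,r,C=0,F=1)$$

are $\beta$-stable. For $\psi$, treat the two values of $D$ separately and add the results.

If $i=k$, read $V$ through its last clause, and for $\mu$ also read $Y$ through its last clause.

If $i<k$, first intersect each event with $\{C_{i+1}=c,\ D_{i+1}=1\}$ and read in the same way. Then divide by the propensity of $D_{i+1}$ and sum over $c$. The event fixes all parents of $D_{i+1}$ and has $F=1$, so this propensity is $\beta$-stable by the induction hypothesis.

**Step 4. THE SQUARED ERROR.** Let $\pi(y)$ be the propensity of $D$ at $C=0$. Define

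$$\phi(u)=\frac1{(1-\pi_C)\pi_F}.$$

In context $r$ this is a bounded function of $u$ alone, because $Y$ is not a parent of $C$ or $F$. We do not need $\phi$ to be identified.

The factorization of $P$ gives

$$\mu(y,u)=P(Y=y,V=v,B=b,r)\,(1-\pi_C)\,\pi(y)\,P(E=e\mid y,v,b,r,C=0)\,\pi_F,$$

where $u=(v,b,e)$. Multiplying by $\phi$ and summing over $u$ yields $P(Y=y,r)\pi(y)$. Also $P(Y=y,r)=M(y)+N(y)/\pi(y)$. This gives the first identity below. The second holds because $D$ is not a parent of $E$ or $F$.

$$\sum_u\mu(y,u)\phi(u)=M(y)\pi(y)+N(y),\qquad\sum_y\frac{\mu(y,u)}{\pi(y)}=\psi(u).\tag{5}$$

Now compare two laws. Put $\delta=\|q-q'\|_1$ and $g=1/\pi-1/\pi'$. Subtracting the two versions of (5) and using Step 3, we get

$$\sum_u\mu\,(\phi-\phi')=M(\pi-\pi')+O(\delta^\beta),\qquad\sum_y\mu\,g=O(\delta^\beta).$$

Multiply the first relation by $g(y)$ and sum over $y$. Multiply the second by $\phi(u)-\phi'(u)$ and sum over $u$. The two left sides now coincide, and both multipliers are bounded. Therefore

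$$\sum_yM\,\frac{(\pi-\pi')^2}{\pi\pi'}=-\sum_yM(\pi-\pi')g=O(\delta^\beta).$$

Since $M$ is bounded below, $\pi$ is $\beta/2$-stable. This proves the claim of Step 2.

**Step 5. CONCLUSION.** Take $i=1$ and $r=\{A=a\}$. For both values of $a$, the array $P(Y_0=y,A=a)=M(y)+N(y)/\pi(y)$ is $2^{-k}$-stable. Hence so is $\pi_A$, and by (1) so is $p$.

For identification, suppose $q=q'$, where $p$ and $p'$ may now have zeros. The complete records show that they have the same support. Each step above then gives an exact equality at every argument of positive probability, so $p=p'$. ∎

### C.2 Proof of Lemma 2

**Step 1. SCALES.** Fix a small universal $\epsilon\le\min\{\epsilon_*,1/(8L_0)\}$, and set

$$\epsilon_i=2^{-i}\epsilon,\qquad\eta_i=\epsilon_{i+1}^3\,\zeta^{2^i}.$$

For $i\ge1$, these satisfy

$$\eta_{i-1}\le\epsilon_i^3,\qquad L_0\eta_{i-1}^2/\epsilon_i^2=L_0\epsilon_i^4\zeta^{2^i}\le\eta_i.\tag{6}$$

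Under $P'$, let all bits of $X$ be independent and fair, and let $\pi'_A=1/2$. Under $P$, change the mean of $S_0$ to $\eta_0/2$, and let $\pi_A=1/(2+\eta_0S_0)$. Then $P(S_0=1)-P'(S_0=1)=c_0\zeta$ with $c_0=\epsilon^3/32$.

On $\{A=1\}$, the two measures of $X$ coincide. On $\{A=0\}$, they have equal mass and ratio $1+\eta_0S_0$.

**Step 2. CONTROL PROPENSITIES.** Call a pattern of $A$ and levels $1,\dots,i$ *live* if $A=0$ and each of these levels has $C=D=0$ and $F=1$. We maintain the following property. For every live pattern $r$ through level $i$, the measures $P(Y_i=\cdot\,,r)$ and $P'(Y_i=\cdot\,,r)$ have equal mass, and their ratio is within $\eta_i$ of one.

Step 1 gives this for $i=0$. After each live pattern through level $i-1$, define level $i$ by Lemma 5 with parameters $\epsilon_i$ and $\eta_{i-1}$. The lemma applies because $Y_i$ is uniform and independent of the earlier payloads and controls. The choice may depend on the pattern, since all earlier controls are parents. Parts (c) and (d), with (6), give the property at level $i$.

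After a pattern that is not live, let all later controls be fair coins under both laws.

**Step 3. AVERAGING OVER BLOCKED PAYLOADS.** Define $f_r$, $f'_r$ and $\bar d_r$ as in Lemma 4. Level $i$ contributes a factor $1+O(\epsilon_i)$ to each density. The payload $y_j$ occurs only in levels $j$ and $j+1$, and in the factors from Step 1 when $j=0$. Thus both densities are $1+O(\epsilon)$, and changing $y_j$ changes them by $O(2^{-j}\epsilon)$. For small enough universal $\epsilon$, the hypotheses of Lemma 4 hold and all control propensities lie in $[1/4,3/4]$.

We claim that $\bar d_r=0$ for every full control pattern $r$ that is not live. If $A=1$, then $f_r=f'_r$. Otherwise, let $i$ be the first level at which $r$ ceases to be live.

Gates $0,\dots,i-2$ are blocked. Averaging over their payloads leaves a common multiple of the measures $Q,Q'$ from Lemma 5 at level $i$. The first clauses of gates $i-1$ and $i$ also contain a zero. So gate $i-1$ is blocked if $C_i=D_i=0$, and gate $i$ is blocked if $F_i=0$. There are three cases.

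- If $(C_i,D_i)\ne(0,0)$ and $F_i=1$, the measures agree by Lemma 5(a).
- If $(C_i,D_i)\ne(0,0)$ and $F_i=0$, we also average over $Y_i$, and Lemma 5(b) applies.
- If $C_i=D_i=F_i=0$, we also average over $Y_{i-1}$ and $Y_i$, and Lemma 5(c) applies.

Averaging over any further blocked payloads preserves equality, which proves the claim.

For a live full pattern, exactly gates $0,\dots,k-1$ are blocked. Step 2 and $f'_r\le2$ then give $|\bar d_r|\le2\eta_k$.

**Step 4. CONCLUSION.** Lemma 4 supplies gate propensities for which $|q/q'-1|\le4\eta_k\le\zeta^{2^k}$. Both laws belong to $\mathcal M_{1/4}$. ∎

### C.3 Proof of Theorem 1

**Step 1. THE MODULUS.** Define

$$\omega(\delta)=\max\{\|p-p'\|_1:\ P,P'\in\mathcal M_\sigma,\ \|q-q'\|_1\le\delta\}.$$

The parameters range over a compact polytope, and $q$ is polynomial in them. Thus $\omega$ is nondecreasing and semialgebraic. Compactness and Condition 2 give $\omega(\delta)\to0$ as $\delta\downarrow0$.

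If the propensities are held fixed, then $\|q-q'\|_1\le\|p-p'\|_1$. Perturbing the uniform target law therefore shows that $\omega(\delta)\ge\delta$ for small $\delta$.

By Part A, $\omega(\delta)=a\delta^\alpha(1+o(1))$ for some $a>0$ and some rational $\alpha\in(0,1]$. Since $\omega\le2$, we have $\omega(\delta)\le L\delta^\alpha$ for all $\delta$. No larger exponent has this property.

**Step 2. UPPER BOUND.** By the triangle inequality, the fitted observed distribution is within $2\|\widehat q_n-q\|_1$ of $q$. Also $\mathbb E\|\widehat q_n-q\|_1\le\sqrt{|\mathcal O|/n}$. Jensen's inequality yields

$$\mathbb E\|\widehat p_{\mathrm{MD}}-p\|_1\le L\big(2\sqrt{|\mathcal O|/n}\big)^\alpha.\tag{7}$$

This argument applies to any exponent for which $p$ is stable.

**Step 3. LOWER BOUND.** On $\mathcal M_\sigma$, all entries of $q$ are at least some $q_0>0$. Take a pair attaining $\omega(\delta)$ at $\delta=\sqrt{q_0/(2n)}$. It satisfies $\sum_o(q-q')^2/q'\le\delta^2/q_0=1/(2n)$. The two-point bound gives $\mathfrak R_n\ge\omega(\delta)/4$, which is of order $n^{-\alpha/2}$. ∎

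### C.4 Proofs of Theorem 2 and Corollaries 1–2

Identification and the upper bound follow from Lemma 1 and (7).

For the lower bound, apply Lemma 2 with $\zeta=(2n)^{-1/2^{k+1}}$. Both laws lie in $\mathcal M_{1/4}\subseteq\mathcal M_\sigma$, and

$$\sum_o\frac{(q(o)-q'(o))^2}{q'(o)}\le\zeta^{2^{k+1}}=\frac1{2n}.$$

By the two-point bound, every estimator of $P(S_0=1)$ has worst-case expected error at least

$$c_0\zeta/4\ge(c_0/8)\,n^{-1/2^{k+1}}.$$

An estimator of $p$ gives an estimator of this probability whose error is at most its $\ell_1$ error. This proves Theorem 2 with $c_1=c_0/8$.

If $n\le2^{2^{k+1}}$, then $n^{-1/2^{k+1}}\ge1/2$, which gives Corollary 1.

Finally, a regular formula for $G_1$ would make $p$ $1$-stable, by Proposition 1. Lemma 2 would then give $c_0\zeta\le L\zeta^2$ for all $\zeta\in(0,1]$, which is impossible. This proves Corollary 2. ∎
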